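\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\loc}{\mathrm{loc}}

\title{Closure of Integral Signatures: A Short Proof Without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work, we give a short proof of the closure theorem of Mali, Hall, Williams, and
Richards for the signature
\[
\mathcal{S}_\sigma(\phi)=\big(m_1,g_1,g_2,m_2,\eta,\alpha_+,\alpha_-,\TV(\phi'),C(\phi)\big)
\]
of an activation function. The original proof finds a limit of the derivatives by Helly's
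selection theorem and a diagonal argument. We compare each derivative with a difference
quotient, which shows directly that the derivatives form a Cauchy sequence in
$L^1(e^{-|x|}dx)$. The same norm controls all five Gaussian coordinates. We obtain the full
theorem, together with convergence of the whole sequence of derivatives in this norm at a
sharp rate. We also show that the hypotheses on growth and on convergence of the asymptotic
slopes can be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Signal propagation in a wide random network depends on the activation $\phi$ through Gaussian
averages of $\phi$ and $\phi'$ \cite{poole}. Mali, Hall, Williams, and Richards \cite{mali}
combine five such averages with four measures of tail behavior and regularity into an
\emph{integral signature}. Their structural theory culminates in a closure theorem
\cite[Theorem~3.3]{mali}, which describes all nine coordinates along a convergent sequence
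$\phi_n\to\phi$ with bounded slope variation. Their paper labels no single result as its main
theorem. We take the closure theorem in that role, since it concerns the whole signature and
is the one result there that rests on a compactness theorem.

\vspace{0.5em}
\noindent\textbf{From selection to a direct estimate.}
The difficulty is to pass from convergence of $\phi_n$ to convergence of $\phi_n'$. The proof
in \cite{mali} applies Helly's theorem to $(\phi_n')$ on each bounded interval, diagonalizes
over the intervals, and takes a further subsequence to identify the limit. The hypothesis
$\phi_n\to\phi$ enters only at that last step. We use it first. The mean of $\phi_n'$ over
$[x,x+h]$ is
\[
\frac{\phi_n(x+h)-\phi_n(x)}{h},
\]
which converges by hypothesis and lies within $h\,\TV(\phi_n')$ of $\phi_n'$ in $L^1(\R)$. So
the derivatives converge too, and nothing has to be selected.

\vspace{0.5em}
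\noindent\textbf{A single norm.}
We measure all errors against the weight $e^{-|x|}$. It changes by a bounded factor under a
shift by $h$, and it dominates, up to a constant, any polynomial times a Gaussian density.
One estimate therefore gives both the local and the Gaussian conclusions.

\vspace{0.5em}
\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{Closure without compactness:} A self-contained proof of the whole theorem from
one elementary inequality of Landau type, which we also prove.
\item \textbf{Refinements:} A sharp rate for the derivatives, and removal of the growth and
slope-convergence hypotheses.
\end{enumerate}

\vspace{0.5em}
\noindent\textbf{Paper organization.}
Definitions are in Section~\ref{sec:prelim}, the proof is in Section~\ref{sec:closure}, and the
refinements follow in Section~\ref{sec:refine}. Section~\ref{sec:related} credits earlier
ideas, and Section~\ref{sec:conclusion} compares the two proofs.

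\section{Preliminaries}\label{sec:prelim}

\subsection{Slope Variation}

\begin{definition}[Slope variation]
For a locally absolutely continuous $u:\R\to\R$, let $\TV(u')$ be the total variation norm of
the distribution $u''$, that is,
\begin{equation}\label{eq:tv}
\TV(u')=\sup\Big\{\int_\R u\,\psi''\,dx\ :\ \psi\in C_c^\infty(\R),\ |\psi|\le1\Big\}.
\end{equation}
\end{definition}

When this is finite, $u''$ is a signed measure with $|u''|(\R)=\TV(u')$, and we use the usual
right-continuous version of $u'$, for which
\begin{equation}\label{eq:increment}
u'(y)-u'(x)=u''\big((x,y]\big)\qquad(x<y).
\end{equation}
In particular, the limits $u'(\pm\infty)$ exist and are finite.

\subsection{Gaussian and Asymptotic Coordinates}

The remaining coordinates are also those of \cite{mali}.

\begin{definition}[Gaussian coordinates]
Given $\sigma>0$ and $Z\sim\mathcal{N}(0,\sigma^2)$, write
\[
m_k=\E[\phi(Z)^k]\ \ (k=1,2),\qquad \eta=\E[Z\phi(Z)],\qquad
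g_1=\E[\phi'(Z)],\qquad g_2=\big(\E[\phi'(Z)^2]\big)^{1/2}.
\]
\end{definition}

\begin{definition}[Asymptotic coordinates]
The asymptotic slopes are $\alpha_\pm(\phi)=\lim_{x\to\pm\infty}\phi(x)/x$. With
$F(x)=\int_0^x\phi$, the compensated primitive and its size are
\[
F_{\mathrm{asym}}(x)=F(x)-\tfrac12\alpha_\pm(\phi)\,x^2\quad(\pm x\ge0),
\qquad C(\phi)=\sup_{x\in\R}|F_{\mathrm{asym}}(x)|.
\]
\end{definition}

If $\TV(\phi')<\infty$, integrating $\phi'(x)=\phi'(\pm\infty)+o(1)$ once and then again shows
that the slopes exist and satisfy
\begin{equation}\label{eq:slopes}
\alpha_\pm(\phi)=\phi'(\pm\infty)=\lim_{x\to\pm\infty}\frac{2F(x)}{x^2}.
\end{equation}

\paragraph{Notation.}
Functions that agree a.e.\ are identified. We write $F_n$ and $F_{\mathrm{asym},n}$ for the
primitives attached to $\phi_n$, and
\[
\|f\|:=\int_\R|f(x)|\,e^{-|x|}\,dx .
\]
This is an $L^1$ norm, so every Cauchy sequence converges and has a subsequence converging
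a.e.\ to the same limit. Convergence in this norm implies convergence in $L^1_\loc(\R)$.

\section{Closure via Difference Quotients}\label{sec:closure}

\subsection{A bound on the derivative}

\begin{lemma}[Difference quotient bound]\label{lem:key}
If $u$ is locally absolutely continuous, $\TV(u')<\infty$, and $0<h\le1$, then
\[
\boxed{\;\|u'\|\;\le\;\frac4h\,\|u\|+h\,\TV(u').\;}
\]
\end{lemma}

\begin{proof}
The mean of $u'$ over $(x,x+h]$ is $(u(x+h)-u(x))/h$. By \eqref{eq:increment}, therefore,
\[
|u'(x)|\le\frac{|u(x)|+|u(x+h)|}{h}+|u''|\big((x,x+h]\big).
\]
Integrate against $e^{-|x|}dx$. The first term gives at most $(1+e)\|u\|/h$, since
$e^{-|x|}\le e\cdot e^{-|x+h|}$. The second gives at most $h\,|u''|(\R)$ by Tonelli's theorem,
since each point lies in $(x,x+h]$ for a set of $x$ of length $h$.
\end{proof}

\subsection{The closure theorem}

The statement below contains \cite[Theorem~3.3]{mali}. That theorem assumes convergence in
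$L^2_\loc$, which implies ours. It asserts the $L^1_\loc$ convergence in (1) only along a
subsequence, and it has $\sup_n$ in place of $\liminf_n$ in (3).

\begin{theorem}[Closure]\label{thm:closure}
Suppose that locally absolutely continuous functions $\phi_n$ converge to $\phi$ in
$L^1_\loc(\R)$, and that for some fixed $A,r,s\ge0$,
\[
V:=\sup_n\TV(\phi_n')<\infty,\qquad
|\phi_n(x)|\le A(1+|x|^r),\qquad |\phi_n'(x)|\le A(1+|x|^s)\quad\text{a.e.}
\]
\begin{enumerate}
\item \textbf{Derivatives.}
The limit $\phi$ is locally absolutely continuous, $\phi_n'\to\phi'$ in $L^1_\loc(\R)$, a
subsequence of $(\phi_n')$ converges to $\phi'$ a.e., and
$\TV(\phi')\le\liminf_n\TV(\phi_n')$.
\item \textbf{Gaussian coordinates.}
At every scale $\sigma>0$, the coordinates $m_1,g_1,g_2,m_2,\eta$ of $\phi_n$ converge to those
of $\phi$.
\item \textbf{Asymptotic coordinates.}
Suppose also that $\alpha_\pm(\phi_n)\to a_\pm\in\R$ and $\sup_nC(\phi_n)<\infty$. Then
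$\alpha_\pm(\phi)=a_\pm$, $F_{\mathrm{asym},n}\to F_{\mathrm{asym}}$ locally uniformly, and
$C(\phi)\le\liminf_nC(\phi_n)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) \emph{Derivatives.}
The limit $\phi$ inherits the growth bound of the $\phi_n$, so the tails of the integrals
$\|\phi_n-\phi\|$ are uniformly small. Hence $\|\phi_n-\phi\|\to0$. Lemma~\ref{lem:key} with
$u=\phi_n-\phi_m$ now gives
\[
\limsup_{n,m\to\infty}\|\phi_n'-\phi_m'\|\le2hV\qquad\text{for every }h\in(0,1].
\]
Thus $(\phi_n')$ is Cauchy. It converges to some $v$ in norm, and a.e.\ along a subsequence.
The function $\phi(x)-\int_0^xv$ is the $L^1_\loc$ limit of the constant functions
$\phi_n(x)-\int_0^x\phi_n'$, so it is constant. That is, $\phi$ is locally absolutely continuous
and $\phi'=v$. For each $\psi$ in \eqref{eq:tv} we have
$\int\phi\,\psi''=\lim_n\int\phi_n\psi''\le\liminf_n\TV(\phi_n')$, which is the bound on
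$\TV(\phi')$.

\medskip
\noindent(2) \emph{Gaussian coordinates.}
The limit $\phi'$ inherits the growth bound of the $\phi_n'$. Factoring the differences of
squares, we see that each of $\phi_n,\ \phi_n^2,\ x\phi_n,\ \phi_n',\ (\phi_n')^2$ differs from
its counterpart for $\phi$ by at most $P(x)\big(|\phi_n-\phi|+|\phi_n'-\phi'|\big)$, for a
polynomial $P$ independent of $n$. The product of $P$ and the density of $Z$ is at most
$Be^{-|x|}$ for some constant $B$. So the errors in $m_1,m_2,\eta,g_1,g_2^2$ are all at most
\[
B\big(\|\phi_n-\phi\|+\|\phi_n'-\phi'\|\big)\longrightarrow0 .
\]

\noindent(3) \emph{Asymptotic coordinates.}
Convergence in $L^1_\loc$ gives $F_n\to F$ locally uniformly. Hence $F_{\mathrm{asym},n}$
converges locally uniformly to
\[
G(x):=F(x)-\tfrac12a_\pm x^2\qquad(\pm x\ge0),
\]
and $|G|\le\liminf_nC(\phi_n)<\infty$. Divide by $x^2$ and let $x\to\pm\infty$. By
\eqref{eq:slopes}, $a_\pm=\alpha_\pm(\phi)$, so $G=F_{\mathrm{asym}}$.
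\end{proof}

\section{Convergence Rate and Redundant Hypotheses}\label{sec:refine}

The proof is complete at this point. We record two by-products.

\begin{corollary}[Sharp rate]\label{cor:rate}
In Theorem~\ref{thm:closure}, whenever $\|\phi_n-\phi\|\le1$,
\[
\|\phi_n'-\phi'\|\le(4+2V)\,\|\phi_n-\phi\|^{1/2}.
\]
No bound of this form holds with an exponent larger than $1/2$.
\end{corollary}

\begin{proof}
Let $u=\phi_n-\phi$, so that $\TV(u')\le2V$. If $u\ne0$, apply Lemma~\ref{lem:key} with
$h=\|u\|^{1/2}$. For sharpness, take $\phi=0$ and $\phi_n(x)=\max\{0,1/n-|x|\}$. Then $V=4$,
$\|\phi_n\|\sim n^{-2}$, and $\|\phi_n'\|\sim2n^{-1}$.
\end{proof}

\begin{corollary}[Redundant hypotheses]\label{cor:redundant}
Both growth bounds can be omitted from Theorem~\ref{thm:closure}. In part (3), the condition
$K:=\sup_nC(\phi_n)<\infty$ already implies $\alpha_\pm(\phi_n)\to\alpha_\pm(\phi)$.
\end{corollary}

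\begin{proof}
By \eqref{eq:increment}, $|\phi_n'(x)|\le|\phi_n(y+1)-\phi_n(y)|+V$ for all $x,y$. Also
$|\phi_n(0)|\le|\phi_n(y)|+\sup|\phi_n'|$ for $y\in[0,1]$. Averaging over $y\in[0,1]$ gives
\[
\sup|\phi_n'|\le\int_0^2|\phi_n|+V,\qquad |\phi_n(0)|\le\int_0^1|\phi_n|+\sup|\phi_n'| .
\]
The integrals are bounded in $n$, so the growth bounds hold with $r=1$ and $s=0$.

For the slopes, fix $x$ with $\pm x>0$. The definition of $C(\phi_n)$ gives
$|\alpha_\pm(\phi_n)-2F_n(x)/x^2|\le2K/x^2$, and hence
\[
\limsup_n|\alpha_\pm(\phi_n)-\alpha_\pm(\phi)|
\le\frac{2K}{x^2}+\Big|\frac{2F(x)}{x^2}-\alpha_\pm(\phi)\Big| .
\]
By \eqref{eq:slopes}, the right side tends to $0$ as $x\to\pm\infty$.
\end{proof}

\begin{remark}[Why a.e.\ convergence needs a subsequence]\label{rem:ae}
Let $I_n$ enumerate the dyadic subintervals of $[0,1]$, and let
$\phi_n(x)=\int_0^x\mathbf{1}_{I_n}$. Then $\phi_n\to0$ uniformly and $\TV(\phi_n')=2$, but
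$\phi_n'(x)$ diverges at every non-dyadic $x\in[0,1]$.
\end{remark}

\begin{remark}[Why the slopes must be identified]\label{rem:slopes}
The shifted ReLUs $\phi_n(x)=\max\{0,x-n\}$ converge to $0$ locally uniformly, with
$\TV(\phi_n')=1$ and $\alpha_+(\phi_n)=1$. Without the bound on $C(\phi_n)$, the limit of the
slopes can thus differ from the slope of the limit.
\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{Integral signatures.}
The signature and the closure theorem are due to Mali, Hall, Williams, and Richards
\cite{mali}, whose proof is the only earlier one we know. Our passage to the limit in part (3)
follows theirs. We add the verification that $a_\pm$ are the slopes of $\phi$, which their
proof takes for granted (see Remark~\ref{rem:slopes}).

\paragraph{Inequalities for intermediate derivatives.}
Lemma~\ref{lem:key} is a weighted form of a classical inequality, and we claim no novelty for
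it. Bounding $u'$ by $u$ and $u''$ through a difference quotient goes back to Landau
\cite{landau}, and Stechkin \cite{stechkin} studied the approximation of differentiation by
bounded operators in general. Integral versions belong to the theory of Gagliardo
\cite{gagliardo} and Nirenberg \cite{nirenberg}; see \cite[Lemma~3.2]{fiorenza} for the additive
form on an interval and \cite{castro} for recent short proofs on the line. The closest result
is that of Berdyshev \cite{berdyshev}, who found the best constant in
$\|u'\|_{L^1}\le c\,(\|u\|_{L^1}\TV(u'))^{1/2}$ on the half-line. Our contribution is to use an
inequality of this kind, with an exponential weight, in place of compactness in the closure
theorem.

\paragraph{Compactness in BV.}
Helly's theorem \cite{helly} is usually proved by splitting into monotone parts, diagonalizing
over the rationals, and treating the discontinuities of the limit. The other standard route to
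BV compactness \cite[Chapter~3]{afp} starts from an averaging estimate like the one in
Lemma~\ref{lem:key}. It then needs the Arzel\`a--Ascoli theorem and a diagonal argument to make
the averages converge. Here the averages converge by hypothesis, so those steps disappear.
Reading lower semicontinuity off the dual formula \eqref{eq:tv} is standard \cite{afp}.

\section{Discussion and Conclusion}\label{sec:conclusion}

The closure theorem follows from a difference quotient, Tonelli's theorem, and the completeness
of $L^1$.

\paragraph{Comparison of the proofs.}
In part (1), Lemma~\ref{lem:key} replaces Helly's theorem, the diagonal argument over
intervals, and the further extraction that identifies the limit. In part (2), one norm estimate
replaces dominated convergence along subsequences, which needs an additional argument to return
to the whole sequence. The only subsequence left is the one required by the statement
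(Remark~\ref{rem:ae}), and no later step uses it. The argument is also quantitative
(Corollary~\ref{cor:rate}), whereas selection gives no rate.

\paragraph{Limitations.}
The method relies on the assumed convergence of $(\phi_n)$, so it does not replace Helly's
theorem when a limit has yet to be found. The affine, Lyapunov, and kernel results of
\cite{mali} are separate statements, which we neither use nor reprove.

\end{document}
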